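\documentclass[american]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\SG}{\mathsf{S}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}

\begin{document}
\title{Sharp dependence on degree and a variance threshold for two-layer ReLU networks}
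\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far Lee's Fischer norm bounds for two-layer ReLU networks can be improved in any fixed dimension $d\geq2$, with no restriction on the weights. For Gaussian inputs, the best error with $n$ neurons is identified for every polynomial, up to a power of its degree: the network captures the sharpened eigenspaces of the ReLU operator with eigenvalue above $n^{-4}$ and misses the others. In particular, a constant relative error for ${\rm Re}\,(x_1+{\rm i}x_2)^k$ requires $2^{k/4}$ neurons, up to a power of $k$, and Gaussian Sobolev balls are approximated at only a logarithmic rate. On the unit ball of the RKHS of the kernel $\exp(\ip{x}{y})$, with sub-Gaussian inputs of variance proxy $\tau<1/2$, the optimal worst-case error is $n^{-\alpha(\tau)+o(1)}$. The exponent equals $2$ up to $\tau=\sqrt2-1$ and then decreases strictly towards $1$. Above the same threshold, some functions in the RKHS have no ReLU integral representation of finite cost. Multiplying the network by a fixed Gaussian function restores the rate $n^{-2}$ for all $\tau<1/2$.
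\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A standard way to bound the error of a two-layer network, going back to \citet{barron}, is to write the target as an integral of neurons and sample from the integral. \citet{lee} made this explicit for the ReLU activation and obtained two bounds in terms of the Fischer norm, $\Vert\sum_\beta c_\beta x^\beta\Vert_F^2=\sum_\beta c_\beta^2\beta!$. Suppose the input distribution $\D$ on $\R^d$ is sub-Gaussian with variance proxy $\tau$. The first bound \citep[Theorem~30]{lee} provides, for a polynomial $f$ with homogeneous components $f_k$, a network $q$ with $n$ neurons such that
\begin{equation}\label{eq:lee}
\nm{f-q}_{L^2(\D)}\leq\frac{1}{\sqrt n}\sum_{k\geq1}C_{d,k}\nm{f_k}_F,
\end{equation}
where $C_{d,k}=(4\tau)^{k/2}k^{\mathcal{O}(1)}$ for fixed $d$. The second \citep[Theorem~36]{lee} applies when $\tau<1/2$ to every $f$ in the reproducing kernel Hilbert space (RKHS) $\F$ of the kernel $\exp(\ip{x}{y})$, whose norm is the Fischer norm. It has order $n^{-1/2}\nm{f}_F$, but the approximation is $G\cdot q$ rather than $q$, where $G(x)=\exp(-|x|^2/2)$. One may ask whether the exponential dependence on $k$, the rate in $n$ and the factor $G$ belong to the problem or to the method. We answer these questions for every fixed $d\geq2$.

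The answers come from the ReLU operator, which Lee introduced to construct representations. Its eigenvalues turn out to constrain every network, however large its weights and however close together its neurons. Under the standard Gaussian distribution, the best squared error with $n$ neurons for a polynomial of degree $k$ is, up to a power of $k$,
\[
\sum_\lambda\frac{\nm{f_\lambda}^2}{1+n^4\lambda},
\]
where the $f_\lambda$ are the non-affine components of $f$ in the sharpened eigenspaces of the operator (Theorem~\ref{thm:spectral}). A homogeneous harmonic polynomial has $\lambda$ close to $2^{-k}$. It therefore needs about $2^{k/4}$ neurons, even in the plane (Corollary~\ref{cor:harmonic}), whereas (\ref{eq:lee}) becomes informative at about $4^k$. It follows that the worst-case error on the Gaussian Sobolev ball of order $s$ is asymptotic to $(4\log_2n)^{-s/2}$ (Corollary~\ref{cor:sobolev}).

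When size is measured by the Fischer norm, the hardest polynomials have both a radial and a harmonic factor, and a threshold appears inside the range $\tau<1/2$. The worst-case error on the unit ball of $\F$ is $n^{-\alpha(\tau)+o(1)}$ for an explicit $\alpha(\tau)\in(1,2]$, and $\alpha(\tau)=2$ if and only if $\tau\leq\sqrt2-1$ (Theorem~\ref{thm:rate}). By choosing the integral representation well, the base $4$ in (\ref{eq:lee}) can be lowered to $1+\sqrt2$, and no representation has a smaller base (Theorem~\ref{thm:cost}). Functions of the form $G\cdot q$ attain the rate $n^{-2}$ for all $\tau<1/2$ (Theorem~\ref{thm:G}). Hence $G$ improves the exponent exactly when $\sqrt2-1<\tau<1/2$.

The closest earlier work is \citet{donoho}, on sums of ridge functions under the Gaussian distribution in the plane. The same spectrum appears there, and harmonic functions are found to be unfavorable; see also \citet{zhao} for higher dimensions and \citet{davison} for the related singular value decomposition of the Radon transform. Their ridge functions have arbitrary profiles, so $k+1$ of them reproduce any polynomial of degree $k$ in the plane, and no exponential lower bound on their number is possible. Our upper bounds follow the scheme used on the ball by \citet{petrushev}: decompose into ridge polynomials, discretize the directions, and approximate each profile by a spline.

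The main difficulty is in the lower bound. A small eigenvalue shows at once that the weights must be large, but not that there must be many neurons. Counting linear pieces, as in \citet{safran}, gives a bound of order $n^{-2}$ that depends on the curvature of the target and does not see the eigenvalue. The inverse estimates of \citet{liu} require well-separated hidden parameters, while the lower bounds of \citet{eldan} and, for Gaussian inputs, \citet{bortolotto} are exponential in the dimension rather than the degree. \citet{zhu} handle unrestricted weights, for a parity target in high dimension, by bounding a correlation in terms of the norm of the whole network. Proposition~\ref{prop:inverse} is an estimate of that kind with a different proof. It has the sharp power $n^2$ and respects the Gaussian weight, both of which are needed to find the exponents above. We are not aware of an earlier lower bound on width that is superpolynomial in the degree for Gaussian inputs of fixed dimension.

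\section{ReLU networks, sharpening and the ReLU operator}

\subsection{Networks and input distributions}

The dimension $d\geq2$ is fixed throughout. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. A bound $k$ on the degree is always at least $2$, so that constant factors can be absorbed into $k^C$. We write $A\approx_kB$ if $k^{-C}B\leq A\leq k^CB$. The Euclidean norm is $|x|$, $\sigma$ is the uniform distribution on $S^{d-1}$, and $\varsigma(t)=\max\{t,0\}$.

\begin{defn}[Best error]
For $n\geq0$, $\Sigma_n$ is the set of functions
\begin{equation}\label{eq:network}
q(x)=a+\ip{b}{x}+\sum_{l=1}^nu_l\,\varsigma\left(\ip{x}{v_l}-s_l\right),
\end{equation}
with $a,u_l,s_l\in\R$, $b\in\R^d$ and $v_l\in S^{d-1}$. The best error for $f$ is
\[
E_n(f;\D)=\inf_{q\in\Sigma_n}\nm{f-q}_{L^2(\D)}.
\]
\end{defn}

By homogeneity of $\varsigma$, $\Sigma_n$ contains every two-layer ReLU network with $n$ neurons. Conversely, the linear term can be realized with two more neurons.

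\begin{defn}[Sub-Gaussian inputs]
$\SG_\tau$ is the set of distributions of random vectors $X$ in $\R^d$ with $\mathbb{P}(\ip{X}{v}\geq t)\leq\exp(-t^2/(2\tau))$ for all $t\geq0$ and $v\in S^{d-1}$.
\end{defn}

Thus $\tau$ is the $\sigma_X^2$ of \citet{lee}. Our upper bounds do not require a zero mean, and our lower bounds all use $\gamma_\tau=N(0,\tau I_d)\in\SG_\tau$. Since $\Sigma_n$ is invariant under dilations, one can pass from $\tau$ to $1$ by replacing $f$ with $f(\sqrt\tau\,\cdot)$. We write $\gamma=\gamma_1$, and use $\nm{\cdot}_\gamma$ and $\ip{\cdot}{\cdot}_\gamma$ for the standard Gaussian $L^2$ norm and inner product, in $d$ variables or in one.

\subsection{The sharpened eigenspaces}

Let $\Hh_{j,i}$ be the space of polynomials $|x|^{2i}h(x)$ with $h$ harmonic and homogeneous of degree $j$. The space of polynomials is the direct sum of the $\Hh_{j,i}$ \citep[Theorem~5.7]{axler}. The sum is orthogonal for the Fischer inner product, because multiplication by $|x|^2$ is adjoint to $\Delta$ and
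\begin{equation}\label{eq:laplace}
\Delta\left(|x|^{2i}h\right)=4i\left(i+j+\tfrac d2-1\right)|x|^{2i-2}h.
\end{equation}

We use two facts from \citet[Lemmas~14 and~25]{lee}. First, by the Funk--Hecke formula, the ReLU operator $Tg(x)=\int g(\ip{x}{v}v)\sigma(\dd v)$ acts on $\Hh_{j,i}$ as multiplication by
\begin{equation}\label{eq:lambda}
\lambda_{j,i}=2^{-m}\binom{m}{i}\cdot\frac{(j+i)!\,\Gamma(\frac d2)}{\Gamma(j+i+\frac d2)},\qquad m=j+2i.
\end{equation}
The last fraction equals $\prod_{t=1}^{j+i}(1+\frac{d/2-1}{t})^{-1}$, and so lies in $[(m+1)^{-d},1]$. Second, sharpening, $g\mapsto g^\sharp=\exp(-\Delta/2)g$, sends monomials to Hermite polynomials and extends to an isometry from $\F$ onto $L^2(\gamma)$.

It follows that $L^2(\gamma)$ is the orthogonal sum of the spaces $\W_{j,i}=\{g^\sharp:g\in\Hh_{j,i}\}$. We denote the orthogonal projections by $\Pi_{j,i}$, and set $\W_m=\bigoplus_{j+2i=m}\W_{j,i}$. Let $e_m$ be the univariate Hermite polynomial of degree $m$, normalized so that $\nm{e_m}_\gamma=1$. Sharpening commutes with rotations, so for $v\in S^{d-1}$,
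\[
e_m(\ip{\cdot}{v})=\left(\ip{\cdot}{v}^m\right)^\sharp/\sqrt{m!}\in\W_m.
\]
For $P=g^\sharp\in\W_m$ we define the homogeneous polynomial $\widehat P=\sqrt{m!}\,g$. Since $\ip{g}{\ip{\cdot}{v}^m}_F=m!\,g(v)$, we have $\widehat P(v)=\ip{P}{e_m(\ip{\cdot}{v})}_\gamma$ on the sphere. Moreover, $P$ is orthogonal to $e_{m'}(\ip{\cdot}{v})$ for $m'\neq m$, so for $X\sim\gamma$,
\begin{equation}\label{eq:condexp}
\mathbb{E}\left[P(X)\mid\ip{X}{v}=s\right]=\widehat P(v)e_m(s),\qquad v\in S^{d-1}.
\end{equation}
We write $\Vert\widehat P\Vert_\infty$ for the maximum of $|\widehat P|$ on the sphere.

\begin{lem}\label{lem:ridge}
The following hold.
\begin{enumerate}
\item If $P\in\W_{j,i}$ and $j+2i\leq k$, then $\Vert\widehat P\Vert_\infty\leq k^C\lambda_{j,i}^{1/2}\nm{P}_\gamma$.
\item For a polynomial $f$, the univariate polynomials
\[
p_v=\sum_{j,i}\lambda_{j,i}^{-1}\widehat{\Pi_{j,i}f}(v)\,e_{j+2i}
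\]
satisfy
\begin{equation}\label{eq:ridge}
f(x)=\int p_v(\ip{x}{v})\sigma(\dd v),\qquad\int\nm{p_v}_\gamma^2\sigma(\dd v)=\sum_{j,i}\frac{\nm{\Pi_{j,i}f}_\gamma^2}{\lambda_{j,i}}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $P=g^\sharp\in\W_{j,i}$ and $m=j+2i$. Sharpening both sides of $\int g(v)\ip{\cdot}{v}^m\sigma(\dd v)=Tg=\lambda_{j,i}g$ gives
\[
\int\widehat P(v)e_m(\ip{\cdot}{v})\sigma(\dd v)=\lambda_{j,i}P,
\]
and hence the first identity in (\ref{eq:ridge}). Taking the inner product with $Z\in\W_m$ gives $\int\widehat P\widehat Z\,\dd\sigma=\lambda_{j,i}\ip{P}{Z}_\gamma$, and hence the second.

For the first part, the homogeneous polynomials of degree $m$ form a rotation-invariant subspace of $L^2(\sigma)$ of dimension $M\leq k^C$. The sum of the squares of an orthonormal basis is therefore equal to $M$ everywhere on the sphere. By Cauchy--Schwarz, $\Vert\widehat P\Vert_\infty^2\leq M\int\widehat P^2\dd\sigma=M\lambda_{j,i}\nm{P}_\gamma^2$.
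\end{proof}

\section{The best error for general polynomials}\label{sec:spectral}

\subsection{The characterization}

Theorem~\ref{thm:spectral} reduces approximation by networks to a diagonal problem. For $t>0$, define
\[
R_t(f)=\left\{\sum_{j+2i\geq2}\frac{\nm{\Pi_{j,i}f}_\gamma^2}{1+t^4\lambda_{j,i}}\right\}^{1/2}.
\]
We state the theorem and its first consequences here, and establish the two propositions on which it rests in the following subsections.

\begin{thm}\label{thm:spectral}
For every polynomial $f$ of degree at most $k$ and every $n\geq1$,
\[
R_{k^Cn}(f)\leq E_n(f;\gamma)\leq\sup_{\D\in\SG_1}E_n(f;\D)\leq k^CR_n(f).
\]
In particular, $E_n(f;\gamma)\approx_kR_n(f)$.
\end{thm}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:weight}. For the lower bound, let $q\in\Sigma_n$ and let $\bar q$ be its projection in $L^2(\gamma)$ onto the polynomials of degree at most $k$. The sums below run over $2\leq j+2i\leq k$, and have at most $(k+1)^2$ terms. By Proposition~\ref{prop:inverse}, with $t=k^Cn$,
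\[
\sum\frac{\nm{\Pi_{j,i}q}_\gamma^2}{t^4\lambda_{j,i}}\leq\nm{q-\bar q}_\gamma^2.
\]
Since $\nm{f-q}_\gamma^2=\nm{f-\bar q}_\gamma^2+\nm{q-\bar q}_\gamma^2$, we obtain
\[
\nm{f-q}_\gamma^2\geq\sum\left\{\nm{\Pi_{j,i}(f-q)}_\gamma^2+\frac{\nm{\Pi_{j,i}q}_\gamma^2}{t^4\lambda_{j,i}}\right\}\geq R_t(f)^2,
\]
using $x^2+y^2/b\geq(x+y)^2/(1+b)$ and the triangle inequality. The last assertion holds because $R_{At}(f)\geq A^{-2}R_t(f)$ for $A\geq1$.
\end{proof}

\begin{cor}\label{cor:harmonic}
Let $h\neq0$ be harmonic and homogeneous of degree $k\geq2$. For all $\tau>0$ and $n\geq1$,
\[
\left(1+k^C2^{-k}n^4\right)^{-1/2}\leq\frac{E_n(h;\gamma_\tau)}{\nm{h}_{L^2(\gamma_\tau)}}\leq k^C2^{k/2}n^{-2}.
\]
The upper bound holds for every nonzero polynomial of degree at most $k$.
\end{cor}

\begin{proof}
By dilation, take $\tau=1$. Then $h=h^\sharp\in\W_{k,0}$. By (\ref{eq:lambda}), $\lambda_{k,0}\leq2^{-k}$, and $\lambda_{j,i}\geq2^{-k}(k+1)^{-d}$ whenever $j+2i\leq k$.
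\end{proof}

Thus, for large enough $C$, the relative error tends to $1$ with $k^{-C}2^{k/4}$ neurons and to $0$ with $k^C2^{k/4}$ neurons, as $k\to\infty$.

\begin{example}
Let $d=2$ and $v_l=(\cos\frac{\pi l}{k},\sin\frac{\pi l}{k})$. Then
\[
{\rm Re}\,(x_1+{\rm i}x_2)^k=\frac{2^{k-1}}{k}\sum_{l=0}^{k-1}(-1)^l\ip{x}{v_l}^k.
\]
This polynomial is a sum of $k$ ridge functions, so the lower bound cannot be explained by counting directions. Depth removes the obstruction: deep ReLU networks approximate Hermite polynomials in $L^2(\gamma)$ with size polynomial in the degree \citep{schwab}.
\end{example}

For $s>0$, let $\mathcal{B}_s$ be the set of $f$ with $\sum_{j,i}(1+j+2i)^s\nm{\Pi_{j,i}f}_\gamma^2\leq1$. This is the unit ball of the Gaussian Sobolev space of order $s$, which for integer $s$ consists of the functions whose derivatives up to order $s$ lie in $L^2(\gamma)$. Truncated Hermite expansions with $n$ terms approximate it at rate $n^{-s/(2d)}$, but two-layer ReLU networks achieve no polynomial rate.

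\begin{cor}\label{cor:sobolev}
For every $s>0$, as $n\to\infty$,
\[
\sup_{f\in\mathcal{B}_s}E_n(f;\gamma)=(1+o(1))\left(4\log_2n\right)^{-s/2}.
\]
\end{cor}

\begin{proof}
Fix $\epsilon\in(0,1)$. Truncating $f\in\mathcal{B}_s$ at degree $k=\lfloor(4-\epsilon)\log_2n\rfloor$ and applying Corollary~\ref{cor:harmonic} gives $E_n(f;\gamma)\leq(k+1)^{-s/2}+k^Cn^{-\epsilon/2}$. Now let $k=\lceil(4+\epsilon)\log_2n\rceil$. Any $h\in\W_{k,0}$ with $\nm{h}_\gamma=(k+1)^{-s/2}$ belongs to $\mathcal{B}_s$, and $E_n(h;\gamma)\geq(k+1)^{-s/2}(1+k^Cn^{-\epsilon})^{-1/2}$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Constructing a network}

To treat all of $\SG_1$ at once, we use the norm
\[
\nm{g}_*=\sup_{x\in\R^d}w(|x|)|g(x)|,\qquad w(r)=(1+r)^d\exp(-r^2/4).
\]
The function $w$ increases from $w(0)=1$ and then decreases, so
\begin{equation}\label{eq:wmono}
w(r)\leq Cw(t),\qquad0\leq t\leq r.
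\end{equation}
The following routine estimates are proved in Appendix~\ref{app:weight}.

\begin{lem}\label{lem:weight}
The following hold.
\begin{enumerate}
\item For $\D\in\SG_1$ and continuous $g$, $\nm{g}_{L^2(\D)}\leq C\nm{g}_*$.
\item If $P$ is a polynomial of degree at most $k$, in $d$ variables or in one, then $\nm{\partial_lP}_\gamma\leq\sqrt k\nm{P}_\gamma$, $\nm{x_lP}_\gamma\leq2\sqrt{k+1}\nm{P}_\gamma$ and
\[
\sup_x\,(1+|x|)^6w(|x|)|P(x)|\leq k^C\nm{P}_\gamma.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:spline}
Let $P=\sum_{a=1}^Mp_a(\ip{\cdot}{v_a})$, where the $v_a$ are unit vectors and the $p_a$ are polynomials of degree at most $k$. For each $n\geq0$ there is $q\in\Sigma_n$, with $q=0$ if $n=0$, such that
\[
\nm{P-q}_*\leq\frac{k^CM^2}{(n+1)^2}\sum_{a=1}^M\nm{p_a}_\gamma.
\]
\end{lem}

\begin{proof}
If $n<7M$, take $q=0$ and use (\ref{eq:wmono}) and Lemma~\ref{lem:weight}. Otherwise, let $N=\lfloor n/(7M)\rfloor\geq(n+1)/(14M)$. By (\ref{eq:wmono}), it suffices to find for each $p=p_a$ a continuous, piecewise linear $\tilde p$ with at most $7N$ knots such that
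\begin{equation}\label{eq:spline}
w(|t|)|p(t)-\tilde p(t)|\leq k^CN^{-2}\nm{p}_\gamma,\qquad t\in\R.
\end{equation}
Let $L=\lfloor N^{1/3}\rfloor$. For $r=1,\ldots,L$, divide each of $[r-1,r]$ and $[-r,1-r]$ into $\lceil N/r^2\rceil$ equal cells. Let $\tilde p$ interpolate $p$ linearly on each cell, and be constant on $[L,\infty)$ and on $(-\infty,-L]$. There are at most $2(2N+L)+1\leq7N$ knots.

A cell with index $r$ has length at most $r^2/N\leq1/r$, so $w$ varies by a bounded factor on it. The left side of (\ref{eq:spline}) is therefore at most $Cr^4N^{-2}$ times the maximum of $w(|t|)|p''(t)|$ on the cell, and Lemma~\ref{lem:weight} applied to $p''$ gives (\ref{eq:spline}) there. For $|t|\geq L$, Lemma~\ref{lem:weight} and (\ref{eq:wmono}) bound both $w(|t|)|p(t)|$ and $w(|t|)|p(\pm L)|$ by $k^C(1+L)^{-6}\nm{p}_\gamma$, and $(1+L)^6\geq N^2$.
\end{proof}

\begin{prop}\label{prop:upper}
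For every polynomial $f$ of degree at most $k$ and every $n\geq1$, there is $q\in\Sigma_n$ with $\nm{f-q}_*\leq k^CR_n(f)$.
\end{prop}

\begin{proof}
The components with $j+2i\leq1$ are affine and can be reproduced exactly. Among the others, let $f_+$ be the sum of those with $n^4\lambda_{j,i}\geq1$, and $f_-$ the sum of the rest. We discard $f_-$, since Lemma~\ref{lem:weight} gives $\nm{f_-}_*\leq k^C\nm{f_-}_\gamma\leq\sqrt2k^CR_n(f)$.

Apply (\ref{eq:ridge}) to $f_+$. Both integrands are polynomials of degree at most $2k$ in $v$. By Carath\'eodory's theorem, there is a probability measure $\sum_{a=1}^M\pi_a\delta_{v_a}$ on the sphere, with $M\leq k^C$, that agrees with $\sigma$ on all such polynomials. Hence $f_+=\sum_a\pi_ap_{v_a}(\ip{\cdot}{v_a})$, and
\[
\left(\sum_a\pi_a\nm{p_{v_a}}_\gamma\right)^2\leq\sum_{j,i}\frac{\nm{\Pi_{j,i}f_+}_\gamma^2}{\lambda_{j,i}}\leq2n^4R_n(f)^2.
\]
Lemma~\ref{lem:spline} completes the proof.
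\end{proof}

\subsection{Reweighting the neurons of a network}\label{subsec:inverse}

The lower bound rests on the following estimate. It says that a network with a substantial component in an eigenspace with small eigenvalue must either be wide or be far from every polynomial of degree $k$.

\begin{prop}\label{prop:inverse}
Let $n\geq1$, $q\in\Sigma_n$, and let $f$ be any polynomial of degree at most $k$. Then, for $2\leq j+2i\leq k$,
\[
\nm{\Pi_{j,i}q}_\gamma\leq k^Cn^2\lambda_{j,i}^{1/2}\nm{q-f}_\gamma.
\]
\end{prop}

For the rest of this subsection, fix $f$ and a representation (\ref{eq:network}) of $q$. For a homogeneous polynomial $Y$ of degree $2k$, define the reweighted network
\[
q_Y(x)=\sum_{l=1}^nY(v_l)\,u_l\,\varsigma\left(\ip{x}{v_l}-s_l\right).
\]
We use two properties of $q_Y$, neither of which involves the size of the weights. The first, familiar from \citet{ongie}, is that $\Delta q_Y$ vanishes away from the $n$ hyperplanes $\ip{x}{v_l}=s_l$. The second is the identity of distributions
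\begin{equation}\label{eq:riesz}
\Delta^kq_Y=Y(\partial)(q-f),
\end{equation}
which holds because both sides equal $\sum_lY(v_l)u_l\varsigma^{(2k)}(\ip{x}{v_l}-s_l)$. In effect, $q_Y$ is a higher-order Riesz transform of $q-f$, so its high frequencies are controlled by $q-f$. The first property will allow us to replace any test function by a sum of high-frequency ones. Below, $\nm{\cdot}_2$ and $\nm{\cdot}_{L^2(U)}$ refer to Lebesgue measure.

\begin{lem}\label{lem:local}
Suppose $|Y|\leq1$ on $S^{d-1}$. Let $\chi\in C_c^\infty(\R^d)$ and $\delta>0$, and let $U$ be the closed $\delta$-neighborhood of the support of $\chi$. Then
\[
\left|\int q_Y\Delta\chi\,\dd x\right|\leq\left(\nm{\Delta\chi}_2+Ck^4n^2\delta^{-2}\nm{\chi}_2\right)\nm{q-f}_{L^2(U)}.
\]
\end{lem}

\begin{proof}
Fix a smooth, radial probability density $\omega$, supported in the unit ball, whose Fourier transform $\Omega$ is nonnegative; a convolution square has this property. Write $\omega_r=r^{-d}\omega(\cdot/r)$.

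\emph{Step 1: high-frequency test functions.} For $r>0$, let $S_r$ be convolution with $\omega_{r/k}$, and let $A_r=\Id-(\Id-S_r)^k$. Then $A_r$ is convolution with a smooth function supported in the ball of radius $r$. Its Fourier multiplier $1-(1-\Omega(r\xi/k))^k$ lies in $[0,1]$ and is at most $k\Omega(r\xi/k)$. Hence
\begin{equation}\label{eq:smoothing}
\nm{\nabla A_rg}_2\leq Ck^2r^{-1}\nm{g}_2,\qquad\nm{\Delta A_rg}_2\leq Ck^3r^{-2}\nm{g}_2.
\end{equation}
Let $\Phi$ be the fundamental solution of $\Delta$, and $\psi=\Phi-\Phi*\omega_{r/k}$. By the mean value property, $\psi$ vanishes outside the ball of radius $r/k$. Also $\Delta(\psi*g)=(\Id-S_r)g$ for $g\in C_c^\infty$. So $\zeta=\psi^{*k}*g$ is smooth, is supported within distance $r$ of the support of $g$, and satisfies $\Delta^k\zeta=(\Id-A_r)g$. Since $|Y(\xi)|\leq|\xi|^{2k}$, Plancherel's theorem gives $\nm{Y(\partial)\zeta}_2\leq\Vert\Delta^k\zeta\Vert_2\leq\nm{g}_2$. By (\ref{eq:riesz}),
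\begin{equation}\label{eq:highpass}
\left|\int q_Y\,(\Id-A_r)g\,\dd x\right|=\left|\int(q-f)\,Y(\partial)\zeta\,\dd x\right|\leq\nm{g}_2\nm{q-f}_{L^2(U)},
\end{equation}
provided that $U$ contains the $r$-neighborhood of the support of $g$.

\emph{Step 2: moving a test function off the hyperplanes.} Let $\varepsilon\in(0,1]$, and tile $\R^d$ with cubes $Q$ of diameter $\varepsilon r$. Let $Q'$ be the set of points of $Q$ at distance more than $2c\varepsilon r/n$ from $\partial Q$ and from each of the $n$ hyperplanes. We have removed at most $n+2d$ slabs of width $4c\varepsilon r/n$, so $|Q'|\geq|Q|/2$ if $c$ is small enough. The function
\[
b_Q=\frac{|Q|}{|Q'|}\,{\bf 1}_{Q'}*\omega_{c\varepsilon r/n}
\]
is smooth and supported in the interior of $Q$, away from the hyperplanes. It satisfies $\int b_Q=|Q|$, $0\leq b_Q\leq2$ and $|\Delta b_Q|\leq Cn^2(\varepsilon r)^{-2}$. For $g\in C_c^\infty$, set $\tilde g=\sum_Qg_Qb_Q$, where $g_Q$ is the average of $g$ on $Q$. Then
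\begin{equation}\label{eq:tilde}
\int q_Y\Delta\tilde g\,\dd x=0,\qquad\nm{\tilde g}_2\leq2\nm{g}_2,\qquad\nm{\Delta\tilde g}_2\leq\frac{Cn^2}{(\varepsilon r)^2}\nm{g}_2.
\end{equation}
The function $g-\tilde g$ has integral zero on each cube. For $g_1\in L^2$, the Poincar\'e inequality on each cube and (\ref{eq:smoothing}) give
\[
\left|\int(g-\tilde g)A_rg_1\,\dd x\right|\leq\varepsilon r\nm{g-\tilde g}_2\nm{\nabla A_rg_1}_2\leq Ck^2\varepsilon\nm{g}_2\nm{g_1}_2.
\]
We now fix $\varepsilon$ to be a sufficiently small constant multiple of $k^{-2}$. Since $A_r$ is self-adjoint, the last display and (\ref{eq:smoothing}) yield
\begin{equation}\label{eq:contract}
\nm{A_r(g-\tilde g)}_2\leq\tfrac18\nm{g}_2,\qquad\nm{\Delta A_r(g-\tilde g)}_2\leq Ck^3r^{-2}\nm{g}_2.
\end{equation}

\emph{Step 3: iteration.} For $t=0,1,\ldots$, let $r_t=2^{-t}\delta/4$. Define $\chi_0=\chi$ and $\chi_{t+1}=A_{r_t}(\chi_t-\tilde\chi_t)$, where $\tilde\chi_t$ is formed with $r=r_t$. Stage $t$ enlarges the support by at most $2r_t$, and $\sum_t2r_t=\delta$, so all the supports and neighborhoods involved lie in $U$. By (\ref{eq:tilde}) and (\ref{eq:contract}), $\nm{\chi_t}_2\leq8^{-t}\nm{\chi}_2$ and
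\begin{equation}\label{eq:geometric}
\nm{\Delta\tilde\chi_t}_2+\nm{\Delta\chi_{t+1}}_2\leq Ck^4n^2\delta^{-2}2^{-t}\nm{\chi}_2.
\end{equation}
The first identity in (\ref{eq:tilde}) gives
\[
\int q_Y\Delta\chi_t\,\dd x-\int q_Y\Delta\chi_{t+1}\,\dd x=\int q_Y\,(\Id-A_{r_t})\Delta(\chi_t-\tilde\chi_t)\,\dd x.
\]
By (\ref{eq:highpass}), this is at most $(\nm{\Delta\chi_t}_2+\nm{\Delta\tilde\chi_t}_2)\nm{q-f}_{L^2(U)}$ in absolute value. Finally, $\int q_Y\Delta\chi_t\,\dd x\to0$ by (\ref{eq:geometric}), because $q_Y\in L^2(U)$. Summing over $t$ proves the lemma.
\end{proof}

We next introduce the Gaussian weight, by choosing $\delta$ so that the weight is nearly constant at scale $\delta$. Let $\varphi_d$ be the density of $\gamma$, and $\varphi_1$ the standard normal density on $\R$.

\begin{lem}\label{lem:global}
For every polynomial $Z$ of degree at most $k$,
\[
\left|\int q_Y\Delta(Z\varphi_d)\,\dd x\right|\leq k^Cn^2\nm{Z}_\gamma\nm{q-f}_\gamma\max_{S^{d-1}}|Y|.
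\]
\end{lem}

\begin{proof}
By linearity, assume that the maximum is $1$. Choose a nonnegative $\eta\in C_c^\infty((-1,1))$ whose integer translates sum to $1$. For integers $a\geq0$, let
\[
\chi_a(x)=\eta(|x|^2-a)Z(x)\varphi_d(x),\qquad\delta_a=(a+1)^{-1/2},
\]
so that $\sum_a\chi_a=Z\varphi_d$. The $\delta_a$-neighborhood of the support of $\chi_a$ lies in $U_a=\{x:a-4\leq|x|^2\leq a+4\}$. On $U_a$, the density $\varphi_d$ varies by a bounded factor, and each point lies in at most nine of the $U_a$. By the product rule,
\[
|\Delta\chi_a|+\delta_a^{-2}|\chi_a|\leq CB\varphi_d{\bf 1}_{U_a},\qquad B=(1+|x|^2)\left(|Z|+|\nabla Z|+|\Delta Z|\right).
\]
Lemma~\ref{lem:local} therefore gives
\[
\left|\int q_Y\Delta\chi_a\,\dd x\right|\leq Ck^4n^2\nm{B{\bf 1}_{U_a}}_\gamma\nm{(q-f){\bf 1}_{U_a}}_\gamma.
\]
We sum over $a$, which is justified by dominated convergence since $q_Y$ grows at most linearly. The result follows from Cauchy--Schwarz and the bound $\nm{B}_\gamma\leq k^C\nm{Z}_\gamma$ provided by Lemma~\ref{lem:weight}.
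\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Let $m=j+2i$ and $P=\Pi_{j,i}q$. Let $Z_1,\ldots,Z_M$ be an orthonormal basis of $\W_{m-2}$, so that $M\leq k^C$. Parseval's identity for $e_{m-2}(\ip{\cdot}{v})$ gives $\sum_a\widehat Z_a(v)^2=1$ on the sphere.

The Laplacian of $\varsigma(\ip{\cdot}{v}-s)$ is surface measure on the hyperplane $\ip{x}{v}=s$. So, by (\ref{eq:condexp}),
\[
\int\varsigma(\ip{x}{v}-s)\Delta(Z_a\varphi_d)\,\dd x=\widehat Z_a(v)e_{m-2}(s)\varphi_1(s).
\]
Similarly, (\ref{eq:condexp}) and the identity $(e_{m-2}\varphi_1)''=\sqrt{m(m-1)}\,e_m\varphi_1$ give
\[
\sqrt{m(m-1)}\ip{\varsigma(\ip{\cdot}{v}-s)}{P}_\gamma=\widehat P(v)e_{m-2}(s)\varphi_1(s).
\]
Define $Y_a(v)=|v|^{2(k-m+1)}\widehat P(v)\widehat Z_a(v)$. This polynomial is homogeneous of degree $2k$, and is bounded by $\Vert\widehat P\Vert_\infty$ on the sphere. As $P$ is orthogonal to affine functions, the last two displays imply
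\begin{align*}
\sum_{a=1}^M\int q_{Y_a}\Delta(Z_a\varphi_d)\,\dd x&=\sum_{l=1}^nu_l\widehat P(v_l)e_{m-2}(s_l)\varphi_1(s_l)\\
&=\sqrt{m(m-1)}\ip{q}{P}_\gamma.
\end{align*}
Since $\ip{q}{P}_\gamma=\nm{P}_\gamma^2$, Lemmas~\ref{lem:global} and~\ref{lem:ridge} give
\[
\nm{P}_\gamma^2\leq k^Cn^2\Vert\widehat P\Vert_\infty\nm{q-f}_\gamma\leq k^Cn^2\lambda_{j,i}^{1/2}\nm{P}_\gamma\nm{q-f}_\gamma.\qedhere
\]
\end{proof}

\section{Sharp error bounds in the Fischer norm}\label{sec:fischer}

\subsection{The optimal rate}

We now find the worst-case rate on the unit ball of $\F$. Let
\[
I(y)=\tfrac12\left\{(1+y)\log(1+y)+(1-y)\log(1-y)\right\},\qquad y\in[-1,1],
\]
with $0\log0=0$. For $\theta\in[0,1]$, define
\begin{align*}
\Psi_\theta(z,y)&=I(zy)-I(2z-1)-(1-\theta)zI(y),\\
\kappa(\theta)&=2\exp\left(\max_{z,y\in[0,1]}\Psi_\theta(z,y)\right).
\end{align*}
The properties of $\kappa$ that we need are verified in Appendix~\ref{app:kappa}.

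\begin{lem}\label{lem:kappa}
The function $\kappa$ is continuous, equals $2$ on $[0,\frac12]$ and is strictly increasing on $[\frac12,1]$. Moreover, $\kappa(1)=1+\sqrt2$, and $\Psi_1$ is maximized at $(z,y)=(1/\sqrt2,1)$.
\end{lem}

We may therefore define
\[
\alpha(\tau)=\begin{cases}
2 & 0<\tau\leq\sqrt2-1,\\
2\kappa^{-1}(1/\tau) & \sqrt2-1<\tau<1/2.
\end{cases}
\]
This function is continuous, is strictly decreasing on $[\sqrt2-1,1/2)$, and tends to $1$ as $\tau\to1/2$. It does not depend on $d$.

\begin{thm}\label{thm:rate}
Let $0<\tau<1/2$. As $n\to\infty$, both
\[
\sup_{\nm{f}_F\leq1}E_n(f;\gamma_\tau)\qquad\text{and}\qquad\sup_{\D\in\SG_\tau}\ \sup_{\nm{f}_F\leq1}E_n(f;\D)
\]
are equal to $n^{-\alpha(\tau)+o(1)}$. If $\tau<\sqrt2-1$, both lie between positive constant multiples of $n^{-2}$, with constants depending on $d$ and $\tau$.
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:homog} below. For the upper bound, take $\theta\in[0,1]$ with $\tau\kappa(\theta)<1$. Every $\theta\in[0,\alpha(\tau)/2)$ qualifies, and so does $\theta=1$ if $\tau<\sqrt2-1$. Let $\D\in\SG_\tau$, and let $f=\sum_kf_k$ be the homogeneous expansion of a function with $\nm{f}_F\leq1$. Since $1+t\geq t^\theta$ for $t>0$, Theorem~\ref{thm:spectral} and (\ref{eq:homog}) give, for $k\geq2$ and $N\geq1$,
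\[
E_N(f_k;\D)\leq k^C\tau^{k/2}R_N(f_k)\leq k^CN^{-2\theta}(\tau\kappa(\theta))^{k/2}.
\]
Lemma~\ref{lem:weight} and (\ref{eq:homog}) with exponent $0$ also give
\begin{equation}\label{eq:embed}
\nm{f_k}_{L^2(\D)}\leq k^C(2\tau)^{k/2}\nm{f_k}_F,
\end{equation}
so the expansion converges in $L^2(\D)$. We reproduce $f_0+f_1$ exactly, give $\lfloor n/k^2\rfloor$ neurons to $f_k$ when $2\leq k\leq\sqrt n$, and discard $f_k$ for the remaining $k$. This uses at most $n$ neurons. The discarded terms have $1\leq(k^2/n)^{2\theta}$, and $\kappa(\theta)\geq2$, so
\[
E_n(f;\D)\leq n^{-2\theta}\sum_{k\geq2}k^C(\tau\kappa(\theta))^{k/2},
\]
where the series converges.

For the lower bound, Corollary~\ref{cor:harmonic} with $h=x_1x_2$ gives a positive multiple of $n^{-2}$, which settles the case $\tau\leq\sqrt2-1$. Otherwise, let $\theta=\alpha(\tau)/2$, so that $\tau\kappa(\theta)=1$, and let $(z,y)$ maximize $\Psi_\theta$. Then $zI(y)>0$, since $\kappa(\theta)>2=\kappa(0)$. Put $K=4\log(n)/(zI(y))$ and
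\[
j=\lfloor Kzy\rfloor,\qquad i=\lfloor Kz(1-y)/2\rfloor,\qquad r=\lfloor K(1-z)/2\rfloor.
\]
With $m=j+2i$ and $k=m+2r$, we have $k=K+\mathcal{O}(1)$, $m/k\to z$ and $j/m\to y$. By (\ref{eq:entropy}) and continuity,
\[
\lambda_{j,i}=n^{-4+o(1)},\qquad\tau^kc_{j,i,r}=\lambda_{j,i}^\theta(\tau\kappa(\theta))^ke^{o(k)}=n^{-4\theta+o(1)}.
\]
For $g\in\Hh_{j,i+r}$ with $\nm{g}_F=1$ and $n$ large, Theorem~\ref{thm:spectral} now gives
\[
E_n(g;\gamma_\tau)^2=\tau^kE_n(g;\gamma)^2\geq\frac{\tau^kc_{j,i,r}}{1+k^Cn^4\lambda_{j,i}}=n^{-4\theta+o(1)}.\qedhere
\]
\end{proof}

\begin{rem}
The hard polynomial depends on $n$, but there is also a single $f\in\F$ with $\limsup_nn^{\alpha(\tau)+\epsilon}E_n(f;\gamma_\tau)=\infty$ for every $\epsilon>0$. Indeed, the set of $f$ with $\sup_nn^{\alpha(\tau)+\epsilon}E_n(f;\gamma_\tau)\leq M$ is closed in $\F$, by (\ref{eq:embed}). It contains no ball, by Theorem~\ref{thm:rate} and the inequality $E_{2n}(f-g;\gamma_\tau)\leq E_n(f;\gamma_\tau)+E_n(g;\gamma_\tau)$. The claim follows from the Baire category theorem.
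\end{rem}

\subsection{Homogeneous polynomials in the sharpened eigenspaces}

The Fischer norm is diagonal with respect to the spaces $\Hh_{j,i}$, and $R_t$ with respect to the spaces $\W_{j,i}$. The function $\kappa$ arises from the change of basis.

\begin{lem}\label{lem:homog}
Let $m=j+2i$ and $k=m+2r\geq2$, with $j,i,r\geq0$. For $g\in\Hh_{j,i+r}$, we have $\nm{\Pi_{j,i}g}_\gamma^2=c_{j,i,r}\nm{g}_F^2$, where
\[
c_{j,i,r}=\binom{i+r}{r}\binom{j+i+r+\frac d2-1}{r}.
\]
For $\theta\in[0,1]$, with the convention $j/m=0$ if $m=0$,
\begin{equation}\label{eq:entropy}
\lambda_{j,i}\approx_ke^{-mI(j/m)},\qquad\lambda_{j,i}^{-\theta}c_{j,i,r}\approx_k2^ke^{k\Psi_\theta(m/k,\,j/m)}.
\end{equation}
Every homogeneous polynomial $f_k$ of degree $k$ satisfies
\begin{equation}\label{eq:homog}
\sum_{j,i}\lambda_{j,i}^{-\theta}\nm{\Pi_{j,i}f_k}_\gamma^2\leq k^C\kappa(\theta)^k\nm{f_k}_F^2.
\end{equation}
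\end{lem}

\begin{proof}
Let $h\neq0$ be harmonic and homogeneous of degree $j$, and let $g_t$ be the positive multiple of $|x|^{2t}h$ with unit Fischer norm. By adjointness and (\ref{eq:laplace}),
\[
\nm{|x|^{2t}h}_F^2=4t\left(t+j+\tfrac d2-1\right)\nm{|x|^{2t-2}h}_F^2,
\]
and so $\frac12\Delta g_t=\{t(t+j+\frac d2-1)\}^{1/2}g_{t-1}$. Expanding the exponential,
\begin{equation}\label{eq:basis}
g_t=\left(e^{\Delta/2}g_t\right)^\sharp=\sum_{i+r=t}c_{j,i,r}^{1/2}\,g_i^\sharp.
\end{equation}
Since $g_i^\sharp$ is a unit vector in $\W_{j,i}$, the first assertion follows.

Deleting the term $\frac d2-1$ from $c_{j,i,r}$ divides it by a factor in $[1,(r+1)^d]$. Thus
\[
c_{j,i,r}\approx_k\binom{i+r}{r}\binom{j+i+r}{r}=\binom km\binom mi\binom{2r}{r}\bigg/\binom{k}{i+r}.
\]
For $N\geq1$, the standard entropy bounds state that $\binom Nb$ lies between $(N+1)^{-1}$ and $1$ times $2^Ne^{-NI(1-2b/N)}$. Applying these here and in (\ref{eq:lambda}) gives (\ref{eq:entropy}).

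Finally, decompose $f_k$ orthogonally in the spaces $\Hh_{j,(k-j)/2}$. By (\ref{eq:basis}), only the component with index $j$ contributes to $\Pi_{j,i}f_k$. By (\ref{eq:entropy}), each of the at most $(k+1)^2$ nonzero terms in (\ref{eq:homog}) is at most $k^C\kappa(\theta)^k\nm{f_k}_F^2$.
\end{proof}

\subsection{The cost of ReLU integral representations}

In the sense of \citet[Definition~1]{lee}, a ReLU integral representation is an identity $f(x)=a+\int\phi(x;v,s)\nu(\dd v,\dd s)$, valid for all $x$, in which each $\phi(\cdot;v,s)$ is a multiple of a ReLU neuron. We call
\[
\int\nm{\phi(\cdot;v,s)}_{L^2(\D)}\nu(\dd v,\dd s)
\]
its cost, and write $V(f;\D)$ for the infimum of the cost over all representations. Optimal sampling gives error at most $n^{-1/2}$ times the cost, and (\ref{eq:lee}) comes from the bound $V(f_k;\D)\leq C_{d,k}\nm{f_k}_F$ \citep[Propositions~2 and~32]{lee}. The next theorem gives the best constant in that bound, up to a power of $k$.

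\begin{thm}\label{thm:cost}
Let $\tau>0$ and $k\geq2$, and let $f_k$ range over the homogeneous polynomials of degree $k$ with unit Fischer norm. Then
\[
\sup_{f_k}V(f_k;\gamma_\tau)\approx_k\sup_{\D\in\SG_\tau}\sup_{f_k}V(f_k;\D)\approx_k\left\{(1+\sqrt2)\tau\right\}^{k/2}.
\]
If $\tau<\sqrt2-1$, then $V(f;\D)$ is bounded uniformly over $\nm{f}_F\leq1$ and $\D\in\SG_\tau$. If $\sqrt2-1<\tau<1/2$, then $V(f;\gamma_\tau)=\infty$ for some $f\in\F$.
\end{thm}

\begin{proof}
For the first assertion we may take $\tau=1$. Apply (\ref{eq:ridge}) to $f_k$, and expand each $p=p_v$ by Taylor's theorem, as in \citet[Theorem~5]{lee}:
\begin{align*}
p(t)={}&p(0)+p'(0)\left\{\varsigma(t)-\varsigma(-t)\right\}\\
&+\int_0^\infty\left\{p''(s)\varsigma(t-s)+p''(-s)\varsigma(-t-s)\right\}\dd s.
\end{align*}
For $X\sim\D\in\SG_1$, a unit vector $v$ and $s\geq0$,
\[
\mathbb{E}\left[\varsigma(\ip{X}{v}-s)^2\right]\leq\int_0^\infty2te^{-(s+t)^2/2}\dd t\leq2e^{-s^2/2}.
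\]
By Lemma~\ref{lem:weight}, the cost of the resulting representation is at most
\begin{equation}\label{eq:mass}
C\int\left\{|p_v'(0)|+\int_\R|p_v''(s)|e^{-s^2/4}\dd s\right\}\sigma(\dd v)\leq k^C\int\nm{p_v}_\gamma\sigma(\dd v).
\end{equation}
By (\ref{eq:ridge}) and (\ref{eq:homog}) with $\theta=1$, this is at most $k^C(1+\sqrt2)^{k/2}$.

Conversely, let $P\in\W_m$ with $m\geq1$. By (\ref{eq:condexp}), every neuron $\phi$ satisfies $|\ip{\phi}{P}_\gamma|\leq\nm{\phi}_\gamma\Vert\widehat P\Vert_\infty$. Fubini's theorem then gives
\begin{equation}\label{eq:dual}
|\ip{f}{P}_\gamma|\leq V(f;\gamma)\Vert\widehat P\Vert_\infty,\qquad f\in L^2(\gamma).
\end{equation}
Choose $j\in\{1,\ldots,k\}$ with the parity of $k$ and $|j-k/\sqrt2|\leq1$, and let $r=(k-j)/2$. Take $f_k\in\Hh_{j,r}$ with unit Fischer norm, and $P_k=\Pi_{j,0}f_k$. By (\ref{eq:dual}) and Lemmas~\ref{lem:ridge} and~\ref{lem:homog},
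\[
V(f_k;\gamma)^2\geq\frac{\ip{f_k}{P_k}_\gamma^2}{\Vert\widehat P_k\Vert_\infty^2}\geq k^{-C}\frac{c_{j,0,r}}{\lambda_{j,0}}\geq k^{-C}2^ke^{k\Psi_1(j/k,1)}\geq k^{-C}(1+\sqrt2)^k.
\]
The last step uses Lemma~\ref{lem:kappa} and the smoothness of $\Psi_1(\cdot,1)$ near $1/\sqrt2$.

If $\tau<\sqrt2-1$, we add the representations of the homogeneous components of $f(\sqrt\tau\,\cdot)$, for which the bounds (\ref{eq:mass}) are summable. The sum converges absolutely at each $x$, because $\varsigma(\ip{x}{v}-s)\leq|x|e^{|x|^2/4}e^{-s^2/4}$ for $s\geq0$.

If $\sqrt2-1<\tau<1/2$, consider the linear functionals
\[
f\mapsto\ip{f(\sqrt\tau\,\cdot)}{P_k}_\gamma/\Vert\widehat P_k\Vert_\infty.
\]
They are continuous on $\F$ by (\ref{eq:embed}), and their norms are at least $k^{-C}\{(1+\sqrt2)\tau\}^{k/2}\to\infty$. By the uniform boundedness principle they are unbounded at some $f\in\F$, and (\ref{eq:dual}) gives $V(f;\gamma_\tau)=\infty$.
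\end{proof}

\begin{rem}
\citet{kumar} showed that the RKHS of the Gaussian kernel is not contained in the space of finite-norm ReLU networks on all of $\R^d$, although it is on bounded domains. Their network norm involves no input distribution. Theorem~\ref{thm:cost} concerns an intermediate situation, in which distant neurons are discounted according to $\D$, and locates the variance at which the inclusion of $\F$ fails.
\end{rem}

\section{Multiplication by a Gaussian function}\label{sec:G}

Recall that $G(x)=\exp(-|x|^2/2)$. The second representation of \citet[proof of Theorem~33]{lee} is based on the identity
\begin{equation}\label{eq:Gidentity}
f(x)=G(x)\int f^\sharp(v)\exp(\ip{x}{v})\gamma(\dd v),\qquad f\in\F,
\end{equation}
which is a rearrangement of $f(x)=\mathbb{E}[f^\sharp(x+X)]$ for $X\sim\gamma$. Combined with Lemma~\ref{lem:spline}, it shows that the threshold at $\sqrt2-1$ disappears when the network is multiplied by $G$.

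\begin{thm}\label{thm:G}
Let $0<\tau<1/2$. There are $c_1,c_2>0$, depending only on $d$ and $\tau$, such that for all $n\geq1$,
\[
c_1n^{-2}\leq\sup_{\D\in\SG_\tau}\ \sup_{\nm{f}_F\leq1}\ \inf_{q\in\Sigma_n}\nm{f-G\cdot q}_{L^2(\D)}\leq c_2n^{-2}.
\]
The lower bound holds already for $\D=\gamma_\tau$.
\end{thm}

\begin{proof}
Let $\rho=\tau/(1+2\tau)<1/4$. Since $\frac1{4\tau}+\frac12=\frac1{4\rho}$ and $\rho\leq\tau$, Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:Gnorm}
\nm{G\cdot g}_{L^2(\D)}\leq C\nm{g(\sqrt\rho\,\cdot)}_*,\qquad\D\in\SG_\tau.
\end{equation}
Let $\nm{f}_F\leq1$. Expanding the exponential in (\ref{eq:Gidentity}), we have $f=G\sum_kF_k$ pointwise, where
\[
F_k(x)=\frac1{k!}\int f^\sharp(v)\ip{x}{v}^k\gamma(\dd v).
\]
For $k\geq2$, $F_k$ lies in $B_k$ times the compact convex hull of $\{\pm\ip{\cdot}{v}^k:v\in S^{d-1}\}$, where by Cauchy--Schwarz
\[
B_k=\frac1{k!}\int|f^\sharp(v)||v|^k\gamma(\dd v)\leq\frac1{k!}\left\{2^k\frac{\Gamma(k+\frac d2)}{\Gamma(\frac d2)}\right\}^{1/2}\leq k^C\left(\frac{2^k}{k!}\right)^{1/2}.
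\]
The univariate monomial $t^k$ has $\Vert t^k\Vert_\gamma^2=(2k-1)!!\leq2^kk!$. By Carath\'eodory's theorem, $F_k(\sqrt\rho\,\cdot)$ is therefore a sum of at most $k^C$ ridge polynomials, whose profiles have total norm at most $k^C(4\rho)^{k/2}$. Lemma~\ref{lem:spline} and (\ref{eq:Gnorm}) provide $q_k\in\Sigma_{\lfloor n/k^2\rfloor}$, equal to zero when $k^2>n$, with
\[
\nm{G\cdot(F_k-q_k)}_{L^2(\D)}\leq k^C(4\rho)^{k/2}n^{-2}.
\]
These bounds are summable, so $q=F_0+F_1+\sum_{k\geq2}q_k\in\Sigma_n$ gives the upper bound.

For the lower bound we count linear pieces, as in \citet{safran}. Take $f=1$, and note that $\partial_1^2(1/G)\geq1$. A line parallel to the first axis meets $[0,1]^d$ in a segment made of at most $n+1$ intervals on which $q$ is affine. On such an interval, parameterized by $t\in[0,L]$, let $\psi(t)=t^2(L-t)^2$. Integration by parts gives $\int(1/G-q)\psi''\geq\int\psi=L^5/30$, and $\int(\psi'')^2\leq CL^5$, so $\int(1/G-q)^2\geq cL^5$. By convexity, each segment contributes at least $c(n+1)^{-4}$. We integrate over the segments, and use that $G$ and the density of $\gamma_\tau$ are bounded below on $[0,1]^d$.
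\end{proof}

\begin{rem}
We have used (\ref{eq:Gidentity}) but not the explicit constant in \citet[Theorem~36]{lee}. That constant needs an additional term for $s<0$, since its derivation applies on the whole line a tail estimate that is valid for $s\geq0$. The order $n^{-1/2}\nm{f}_F$ quoted in Section~\ref{sec:intro} is unaffected.
\end{rem}

\section{Discussion}

The ReLU operator was introduced as a way of finding integral representations, but for Gaussian inputs its spectrum determines the best error of all two-layer ReLU networks on polynomials, up to a power of the degree. In fixed dimension, the sampling rate $n^{-1/2}$ on $\F$ can be improved beyond $n^{-1}$ for every $\tau<1/2$. The exponential dependence on degree can be reduced but not removed, and the factor $G$ improves the exponent precisely above $\tau=\sqrt2-1$. The lower bounds hold for all weights, so they also cover networks obtained after linear transformations or harmonic extensions of the target.

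There is a geometric picture behind Corollary~\ref{cor:harmonic}, although the proof does not use it. The $L^2(\gamma)$ mass of ${\rm Re}\,(x_1+{\rm i}x_2)^k$ lies near the circle of radius $\sqrt{2k}$, and the function oscillates along that circle. Neurons that produce these oscillations bend along lines that cross the circle. Those lines pass through the interior, where the density is exponentially larger, and there the neurons must cancel to exponential accuracy.

Several questions remain. We have not tracked how the constants depend on $d$, so our results do not replace the dimension-free bounds of \citet{lee} for $\tau=1/d$. We have also not determined the powers of $k$ in Theorem~\ref{thm:spectral}, the $o(1)$ term in Theorem~\ref{thm:rate}, or whether every $f\in\F$ has a representation of finite cost at $\tau=\sqrt2-1$. Lemma~\ref{lem:local} does not involve the Gaussian distribution, and may be useful for other inputs with a smooth density.

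\appendix

\section{Weighted bounds for polynomials}\label{app:weight}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Let $X\sim\D\in\SG_1$ and $r\geq1$. If $|X|\geq r$, then $\ip{X}{v}\geq r-1/r$ for every $v$ in the cap $\ip{X/|X|}{v}\geq1-r^{-2}$, which has $\sigma$-measure at least $cr^{1-d}$. Averaging the tail bound over $v$ gives
\[
cr^{1-d}\,\mathbb{P}(|X|\geq r)\leq\exp\left(-\tfrac12(r-1/r)^2\right)\leq e^{1-r^2/2}.
\]
Thus $\mathbb{P}(|X|\geq r)\leq C(1+r)^{d-1}e^{-r^2/2}$ for all $r\geq0$. The derivative of $w^{-2}$ is at most $(1+r)^{1-2d}e^{r^2/2}$, so
\[
\mathbb{E}\left[w(|X|)^{-2}\right]\leq1+C\int_0^\infty(1+r)^{-d}\dd r\leq C.
\]
This proves the first part.

The first two inequalities of the second part follow from $e_m'=\sqrt m\,e_{m-1}$ and $te_m=\sqrt{m+1}\,e_{m+1}+\sqrt m\,e_{m-1}$. They imply that $\tilde P=(1+|x|^2)^{d+6}P$ satisfies $\Vert\tilde P\Vert_\gamma\leq k^C\nm{P}_\gamma$. The Hermite expansion of $\tilde P$ has at most $k^C$ terms, and $|e_m(t)|\leq e^{t^2/4}$ for all $m$ and $t$ \citep{indritz}. By Cauchy--Schwarz, $|\tilde P(x)|\leq k^Ce^{|x|^2/4}\Vert\tilde P\Vert_\gamma$, which gives the last inequality.
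\end{proof}

\section{Properties of the function \texorpdfstring{$\kappa$}{kappa}}\label{app:kappa}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The function $\log\kappa$ is a maximum of affine functions of $\theta$ with slopes in $[0,\log2]$. It is therefore continuous, convex and nondecreasing. Also $\kappa\geq2$, since $\Psi_\theta(\frac12,0)=0$.

We first show that $\Psi_{1/2}\leq0$. Write $J(y)=I(y)-y^2/2$. From the series $I(y)=\sum_{l\geq1}y^{2l}/\{2l(2l-1)\}$, for $z,y\in[0,1]$,
\[
y^4/12\leq J(y)\leq\log2-\tfrac12<\tfrac15,\qquad J(zy)\leq z^4J(y).
\]
With $\epsilon=z-\frac12$ we have $I(2z-1)\geq2\epsilon^2$, and so
\[
\Psi_{1/2}(z,y)\leq\tfrac12z\epsilon y^2+z\left(z^3-\tfrac12\right)J(y)-2\epsilon^2.
\]
There are four cases.
\begin{enumerate}
\item If $z\leq\frac12$, no term on the right is positive.
\item If $\frac12<z\leq\frac23$, then $z(\frac12-z^3)\geq\frac{11}{81}>\frac18$, and the right side is at most
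\[
\frac{\epsilon y^2}{4}+\frac{\epsilon^2}{2}-\frac{y^4}{96}-2\epsilon^2=-\frac{(y^2-12\epsilon)^2}{96}.
\]
\item If $\frac23<z\leq2^{-1/3}$, the middle term is not positive and $z\leq4\epsilon$.
\item If $z>2^{-1/3}$, then $0<z^3-\frac12\leq\epsilon$, and the right side is at most $\frac7{10}z\epsilon-2\epsilon^2$. This is negative because $z>\frac{10}{13}$.
\end{enumerate}
Hence $\kappa=2$ on $[0,\frac12]$. For $\theta>\frac12$, we have $\Psi_\theta(\frac12,y)=(2\theta-1)y^2/8+\mathcal{O}(y^4)$ as $y\to0$, so $\kappa(\theta)>2$. By convexity of $\log\kappa$, the function $\kappa$ is strictly increasing on $[\frac12,1]$.

Finally, $\Psi_1(z,y)=I(zy)-I(2z-1)$ is nondecreasing in $y$, and for $0<z<1$,
\[
\log2+\Psi_1(z,1)=\frac z2\log\frac{1-z^2}{z^2}+\frac12\log\frac{1+z}{1-z}.
\]
The derivative of this expression is $\frac12\log\{(1-z^2)/z^2\}$. Its maximum is therefore attained at $z=1/\sqrt2$, where it equals $\log(1+\sqrt2)$.
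\end{proof}

\end{document}
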